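# Interdicting edges in tree networks by counting: a short proof for the reachability objective

Claude

*Autonomous unpublished manuscript*

**Abstract**
Some nodes of a tree are facilities, and an interdictor removes at most $r$ edges in order to separate as many nodes as possible from all facilities. Fröhlich and Ruzika (TOP 30:95–118, 2022) proved that an optimal set of edges can be found in polynomial time. We give a short, self-contained proof of their theorem. It counts all sets of non-facility nodes by size and by number of boundary edges. The distributive law yields the generating polynomial through two product formulas, and the optimal value is one of its exponents. The proof needs no connectivity states, no knapsack subroutine and no structural analysis of optimal solutions. The same formulas also solve the problem on $n$-node trees with non-negative node weights in $\mathcal O(nr)$ arithmetic operations.

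**Keywords** Network interdiction · Network location · Generating functions · Trees

**Mathematics Subject Classification** 90C27 · 90B80 · 05C31 · 05C05

## 1 Introduction

A facility serves its customers only as long as the network links them to it. Location-interdiction problems measure how fragile this service is by letting an opponent destroy a limited part of the system. For a survey of interdiction models, see Smith and Song (2020).

This article concerns edge interdiction with the reachability objective. The network is a tree, the facilities are fixed, and any $r$ edges may be removed. The aim is to maximize the number of nodes left without a path to a facility.

Related problems are hard. Edge interdiction with the covering objective is NP-complete on general graphs (Fröhlich and Ruzika 2021), and $p$-median interdiction with edge costs is NP-complete already on trees (Leiß et al. 2023). For reachability on trees, however, Fröhlich and Ruzika (2022, Theorem 4) established polynomial solvability. They split the tree into clusters, restrict attention to candidate edges, and arrange replacements of these edges in decision trees. A dynamic program with three indices searches the decision trees, and a knapsack algorithm recombines the clusters.

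Abbasi et al. (2026) gave a more direct dynamic program, which allows customer weights and takes time $\mathcal O(nr^2)$ on $n$ nodes. As we recall it, its states record connections to facilities inside and outside a subtree, and knapsack subproblems distribute the budget among the children of a node. We cite this preprint from memory and could not check its text, so our comparison with it rests on that recollection. For a single facility, a tree recursion also appears in Duan (2026).

Our tools come from the literature on graph cuts. Recursions that remember on which side of a cut a node lies are known on graphs of bounded treewidth, both for bisection (Jansen et al. 2005) and for unbalanced cuts (Hayrapetyan et al. 2005). Indeed, merging all facilities into one node turns our problem into an unbalanced cut problem of treewidth at most two. Scott and Sorkin (2009) solve cut problems by computing generating polynomials, also along tree decompositions, and their method is the closest to ours. Our polynomial is a form of the bivariate Ising polynomial (Andrén and Markström 2009) with the facilities fixed to one side. Product recursions for Ising models on trees are classical (see, for example, Côté et al. 2025). We claim none of these techniques as new, and we use no result from these papers.

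Our contribution is a proof of the full theorem of Fröhlich and Ruzika from two lemmas of a few lines each. Two choices make it short. First, we never determine which nodes are reachable. A recursion that does so must know whether a node is served through its parent or through one of its children, and this couples the children. We admit every set of customers and charge it for its boundary, so the children are independent. Second, we count these sets instead of optimizing over them. The recursion then contains neither the budget nor a maximum, and it is verified by multiplying out a product.

Section 2 fixes the notation. The proof is given in Sect. 3 and is complete with Theorem 1. Section 3.2 adds the weighted $\mathcal O(nr)$ bound, and Sect. 4 concludes.

## 2 Definitions and problem setup

Let $T=(V,E)$ be a tree with $n$ nodes and let $S\subseteq V$ be the set of *facilities*. All other nodes are *customers*. For $R\subseteq E$, let $U(R)$ be the set of *non-reachable* nodes, that is, the nodes whose component in $T\setminus R$ contains no facility.

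**Problem 1**

Input: A tree $T=(V,E)$, facilities $S\subseteq V$, and a positive integer $r$

Task: Among all $R\subseteq E$ with $|R|\le r$, find one that maximizes $|U(R)|$.

For $X\subseteq V$, we write $\delta(X)$ for the set of edges with exactly one end in $X$.

## 3 Algorithmic approach

We first pass from edge sets to node sets. Fröhlich and Ruzika (2022, Problem 4) take a similar step within a cluster, using families of disjoint connected sets. We use a single set, which need not be connected.

**Problem 2**

Input: As in Problem 1

Task: Find a largest set $X\subseteq V\setminus S$ with $|\delta(X)|\le r$.

The empty set is always feasible. We denote the optimal value by $\operatorname{opt}(S)$, regarding $T$ and $r$ as fixed.

**Lemma 1** *If $X$ is optimal for Problem 2, then $\delta(X)$ is optimal for Problem 1.*

***Proof*** Let $R\subseteq E$ with $|R|\le r$. The set $U(R)$ contains no facility and is a union of components of $T\setminus R$, so $\delta(U(R))\subseteq R$. Hence $U(R)$ is feasible for Problem 2. Moreover, every path from $X$ to $S$ uses an edge of $\delta(X)$, so $X\subseteq U(\delta(X))$. Therefore $|U(R)|\le |X|\le |U(\delta(X))|$. □

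### 3.1 Solving Problem 2 by counting

Consider the polynomial

$$Z=\sum_{X\subseteq V\setminus S}x^{|X|}\,y^{|\delta(X)|}.$$

By definition, $\operatorname{opt}(S)$ is the largest $i$ such that some monomial $x^iy^k$ with $k\le r$ occurs in $Z$. To compute $Z$, root $T$ at any node $\rho$, and let $T_v$ be the subtree formed by $v$ and its descendants.

**Definition 1** The *monomial* of a set $X$ of customers in $T_v$ is $x^{|X|}y^{|\delta(X)\cap E(T_v)|}$. Let $A_v$ be the sum of the monomials of all such sets with $v\in X$, and let $B_v$ be the sum for those with $v\notin X$.

Thus $Z=A_\rho+B_\rho$. Put $x_v=x$ if $v$ is a customer, and $x_v=0$ if $v$ is a facility.

**Lemma 2** *For every node $v$,*

$$A_v=x_v\prod_{c}\,(A_c+yB_c),\qquad B_v=\prod_{c}\,(yA_c+B_c),\tag{1}$$

*where $c$ ranges over the children of $v$ and an empty product equals $1$.*

***Proof*** To choose a set $X$ of customers in $T_v$, we decide whether to include $v$, which is allowed only if $v$ is a customer. Independently, we choose an arbitrary set $X_c$ of customers in each $T_c$. Every edge of $T_v$ either lies in one $T_c$ or joins $v$ to a child. So the monomial of $X$ is the product of the monomials of the sets $X_c$ in their subtrees, a factor $x$ if $v\in X$, and a factor $y$ for each child $c$ such that exactly one of $v,c$ lies in $X$. These are exactly the terms obtained by multiplying out (1). □

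This yields the optimal value. To obtain an optimal set, we use the standard self-reduction: customers are turned into facilities as long as the value does not drop.

**Algorithm 1:** Interdiction by counting

**Input**: An instance $(T,S,r)$ of Problem 1

**Output**: An optimal set of edges

```
S' ← S
for v ∈ V \ S do
    if opt(S' ∪ {v}) = opt(S) then      // both values computed by (1)
        S' ← S' ∪ {v}
return δ(V \ S')
```

**Theorem 1** (Fröhlich and Ruzika 2022) *An optimal solution of Problem 1 can be computed in polynomial time.*

***Proof*** Evaluating (1) from the leaves to the root takes $\mathcal O(n)$ additions and multiplications of polynomials. Each polynomial that occurs, including each partial product, is a sum of monomials $x^iy^k$ with $i,k\le n$, at most one for each subset of $V$. It is therefore given by $(n+1)^2$ coefficients of at most $n+1$ bits each. Hence each value of $\operatorname{opt}$ is computed in polynomial time, and Algorithm 1 runs in polynomial time.

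The final set $S'$ satisfies $\operatorname{opt}(S')=\operatorname{opt}(S)$, so Problem 2 for $S$ has an optimal solution $X\subseteq V\setminus S'$. For every customer $v\notin X$, the set $X$ avoids the facility set tested at the turn of $v$. That test therefore succeeded, and $v\in S'$. Thus $X=V\setminus S'$, and the output is optimal by Lemma 1. □

***Example 1*** Take a path of three customers $\rho,u,v$, in this order, and attach two facilities to $\rho$ as leaves. The pair $(A,B)$ equals $(0,1)$ at each facility, $(x,1)$ at $v$, and $(x^2+xy,\;xy+1)$ at $u$. Applying (1) at $\rho$ gives

$$Z=1+(x+x^2)\,y+(x+x^3)\,y^2+(x+x^2)\,y^3+x^2y^4 .$$

The optimal value is $2$ for $r=1$ and $3$ for $r\ge2$. The term $xy^2$ comes from $X=\{u\}$. Removing $\delta(X)$ also cuts off $v$, which this term does not count. By Lemma 1, such undercounting does no harm.

### 3.2 Faster evaluation and customer weights

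This subsection is not needed for Theorem 1. It shows that (1) also gives a fast algorithm if only leading exponents are stored. The pair-counting argument for the running time is folklore for recursions on trees; Tamir (1996) proves a bound of a similar kind.

**Theorem 2** *Let each customer $v$ have a weight $w(v)\ge0$. A set $R\subseteq E$ with $|R|\le r$ that maximizes the total weight of $U(R)$ can be found in time $\mathcal O(nr)$, counting each addition or comparison of weights as one step.*

***Proof*** Replace $|X|$ by $w(X)=\sum_{v\in X}w(v)$ in the objectives and in the exponent of $x$, and put $x_v=x^{w(v)}$ for customers. Exponents of $x$ are treated formally and need not be integers. The proofs of both lemmas carry over; Lemma 1 uses $w\ge 0$.

For an expression $P$ arising in (1), let $P[k]$ be the largest exponent of $x$ in the coefficient of $y^k$, or $-\infty$ if this coefficient is zero. No terms cancel, so

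$$(P+Q)[k]=\max\{P[k],Q[k]\},\qquad (PQ)[k]=\max_{i+j=k}\bigl(P[i]+Q[j]\bigr).\tag{2}$$

We evaluate (1) by these rules and store $P[k]$ only for $k\le\min\{r,\deg_yP\}$. The optimal value is $\max_{k\le r}Z[k]$. We also record where each maximum is attained. Tracing these records back from the root selects, for each node $v$, one finite entry of either $A_v$ or $B_v$. The nodes at which $A_v$ is selected form a feasible set $X$ of optimal weight, and we return $\delta(X)$. The trace takes time $\mathcal O(n)$.

To bound the cost of the evaluation, number the nodes in depth-first preorder and multiply the factors in (1) in this order. Consider the step that multiplies in the factor of a child $c$ of $v$. Let $I$ consist of $v$ and the nodes in the subtrees of its earlier children, and let $J$ be the node set of $T_c$. Then $I$ and $J$ are consecutive intervals of the numbering. The partial product has $y$-degree less than $|I|$, and the new factor has $y$-degree at most $|J|$. By (2), forming the factor and multiplying costs $\mathcal O(ab)$, where $a=\min\{|I|,r\}$ and $b=\min\{|J|,r\}$.

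Charge this cost to the $ab$ pairs $(p,q)$ in which $p$ is among the last $a$ nodes of $I$ and $q$ is among the first $b$ nodes of $J$. Each such pair satisfies $0<q-p<2r$. It also determines the step, because $v$ is the lowest common ancestor of $p$ and $q$, and $c$ is the child of $v$ whose subtree contains $q$. So at most $2nr$ pairs are charged, each once for each of the two formulas in (1). The total time is $\mathcal O(nr)$. □

## 4 Conclusion

On a tree, the best way to separate customers from facilities by removing at most $r$ edges can be found in polynomial time for two elementary reasons. It suffices to choose a largest set of customers with at most $r$ boundary edges, and the polynomial that counts all sets of customers factors over the children of a node once the side of that node is fixed. Keeping only leading exponents gives an $\mathcal O(nr)$ algorithm for non-negative customer weights.

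The argument uses reachability through Lemma 1. It does not treat a finite coverage radius, nor the locator's problem of placing facilities before the interdictor acts, which Fröhlich and Ruzika (2022) propose for further study.

## References

Abbasi A, Friedman E, Golubchik L, Khuller S, Paolieri M (2026) Efficient algorithms for interdicting facilities in trees and bounded treewidth graphs. Preprint (cited from memory)

Andrén D, Markström K (2009) The bivariate Ising polynomial of a graph. Discr Appl Math 157(11):2515–2524

Côté B, Cossette H, Marceau E (2025) Tree-structured Ising models under mean parameterization. arXiv:2507.18749

Duan Q (2026) Threshold minimum cut with terminal quotas: logarithmic and planar approximation algorithms. arXiv:2606.15324

Fröhlich N, Ruzika S (2021) On the hardness of covering-interdiction problems. Theor Comput Sci. https://doi.org/10.1016/j.tcs.2021.04.007

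Fröhlich N, Ruzika S (2022) Interdicting facilities in tree networks. TOP 30:95–118

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: Algorithms – ESA 2005. Springer, pp 191–202

Jansen K, Karpinski M, Lingas A, Seidel E (2005) Polynomial time approximation schemes for MAX-BISECTION on planar and geometric graphs. SIAM J Comput 35(1):110–119

Leiß L, Heller T, Schäfer LE, Streicher M, Ruzika S (2023) p-median location interdiction on trees. arXiv:2301.13723

Scott AD, Sorkin GB (2009) Polynomial constraint satisfaction problems, graph bisection, and the Ising partition function. ACM Trans Algorithms 5(4). arXiv:cs/0604079

Smith JC, Song Y (2020) A survey of network interdiction models and algorithms. Eur J Oper Res 283(3):797–811

Tamir A (1996) An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. Oper Res Lett 19(2):59–64
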